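\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{Sharp high-probability and deterministic bounds for\\ non-smooth finite-sum minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many component subgradients are needed to minimize an average of $n$ non-smooth convex losses with a quadratic regularizer. After $T$ queries, stochastic gradient descent has error $O(\log(1/\delta)/T)$ with probability $1-\delta$. We show that once $T$ exceeds a constant times $n\log\log n$, the optimal error is $\Theta(1/T+n\log^2(1/\delta)/T^3)$ for every $\delta\in[e^{-n},1/e]$. The proof uses a martingale whose conditional variance is bounded in terms of the martingale itself. A deterministic form of the same idea gives a cyclic method with error $O(1/T+n^2/T^2)$. This improves the classical $O(n/T)$ and is optimal among deterministic algorithms. Both results extend to convex problems without a regularizer.
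\end{abstract}

\section{Introduction}

Training a support vector machine, like many other learning tasks, means minimizing
\[
F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\norm{x}^2,
\]
where the losses $f_i$ are convex and $G$-Lipschitz but not smooth. Put $Q=G^2/(\mu\epsilon)$. Stochastic gradient descent (SGD) reaches expected error $\epsilon$ with $O(Q)$ component subgradients. The full subgradient method and its cyclic variant use $O(nQ)$. This factor of $n$ is a standard argument for randomization.

The saving shrinks when we ask for reliability. Put $k=\log(1/\delta)$. Harvey, Liaw and Randhawa \cite{HLR} proved that SGD with non-uniform averaging succeeds with probability $1-\delta$ after $O(Qk)$ queries, and they gave an example showing that the factor $k$ is real. Their oracle can produce fresh noise forever. A data set is finite, and an algorithm that makes several passes over it meets the same losses again.

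How many queries does confidence $1-\delta$ cost on a finite sum, and how many does certainty cost? To our knowledge both questions have been open. The best upper bound we know is $O(Q\min\{k,n\})$, from the two methods above. For deterministic algorithms, the best lower bound is $\Omega(Q+n\sqrt Q)$ \cite{NY,WS}, which can be smaller than the upper bound by a factor of $n$.

\paragraph{Main theoretical results.}
For $1\le k\le n$, we show that the number of queries needed is of order
\begin{equation}\label{eq:rate}
\min\big\{Qk,\ \ Q+n+(nQk^2)^{1/3}\big\},
\end{equation}
except that our upper bound has $n\log\log\min\{n,Q\}$ in place of the term $n$. Thus the bound for SGD is optimal until one pass has been made. A few passes later, confidence costs only a constant factor for all $k$ up to $Q/\sqrt n$.

We also show that the deterministic complexity is $\Theta(Q+n\sqrt Q)$. It is attained by a method that visits the losses in a fixed cyclic order. In particular, randomization gives no asymptotic advantage when $Q\ge n^2$.

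\paragraph{Technique.}
The key idea of \cite{HLR}, which first appeared in \cite{HLPR}, is a ``chicken-and-egg'' bound: the total conditional variance of the noise is at most an affine function of the noise martingale. We arrange for this to happen on the dual side. Our algorithm keeps a lower model of each loss, and its noise is the non-negative residual between a random loss and its model. The variance of the residual is at most its range times its mean. Both the range and the sum of the observed residuals are controlled by how far the minimum of the model rises. A pass that makes little progress therefore has little variance, and this makes such a pass very unlikely.

In the deterministic method, a linear functional of the iterates takes the place of the martingale. It is bounded by a quadratic variation of the iterates, and the algorithm is designed so that its own regret bound pays for that variation.

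\subsection{Related Work}

Woodworth and Srebro \cite{WS} determined, up to logarithms, the deterministic and expected-error complexity of finite sums when the oracle also returns proximal points of the $f_i$. Their deterministic bound in the non-smooth case is $\Theta(n\sqrt Q)$. Our result shows that giving up the proximal oracle costs an additive $Q$ and no more.

Nedi\'c and Bertsekas \cite{NB} analyzed cyclic and randomized incremental subgradient methods, with bounds that differ by a factor of $n$. Guarantees for random shuffling lie between the two \cite{KLMS,LZ}. Primal-dual methods for distributed optimization \cite{LLZ,Scaman} use few rounds of communication, but their guarantees require order $Q$ subgradients at \emph{each} node. Our cyclic method borrows their dual variables, together with a pull towards a slowly moving center as in elastic averaging \cite{ZCL}. The difference is that all components share one fast iterate, so the term $Q$ is paid once.

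Our randomized method is a cutting-plane method \cite{Kelley} with one model per example, as in \cite{TJHA}. Its one-step progress inequality is the usual one for dual coordinate methods \cite{SSZ,LJSP}. Those methods come within $O(n\log n)$ queries of $O(Q)$ in expectation, but boosting them by repetition multiplies the cost by $k$. Warm starts of $\log\log n$ passes are known for smooth sums \cite{SJM,RECAPP}. Ours follows that pattern without using smoothness.

\paragraph{High-probability bounds.}
Kakade and Tewari \cite{KT} combined Freedman's inequality \cite{Freedman} with a variance that is bounded by the excess risk. The optimal rates for SGD are in \cite{HLPR,HLR}. Recent tail bounds for SAG and SAGA \cite{ZHM} assume smooth losses. Our main lower bound uses chains with insensitive zones, as in \cite{WS}, and hides their links among the components, as in \cite{CJJS}. What we add is to choose the number of copies of each link according to $\delta$.

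\section{Preliminaries}

Let $\cX\subseteq\bR^d$ be a known closed convex set containing $0$, and let $\Pi_\cX$ be the Euclidean projection onto it. Let $n\ge2$, let $f_1,\dots,f_n:\bR^d\to\bR$ be convex and $G$-Lipschitz, and put $f=\frac1n\sum_i f_i$. A \emph{query} is a pair $(i,x)\in[n]\times\cX$. The oracle returns $f_i(x)$ and some $g\in\partial f_i(x)$. We seek an $\epsilon$-optimal point for one of two problems.
\begin{itemize}
\item[(SC)] Minimize $F(x)=f(x)+\frac\mu2\norm x^2$ over $\cX$. Here $Q=G^2/(\mu\epsilon)$.
\item[(C)] Minimize $f$ over $\cX$, where $\norm x\le R$ on $\cX$. Here $Q=G^2R^2/\epsilon^2$.
\end{itemize}
Taking $\mu=\epsilon/R^2$ and accuracy $\epsilon/2$ reduces (C) with parameter $Q$ to (SC) with parameter $2Q$. So upper bounds for (SC) and lower bounds for (C) apply to both problems.

Let $\mathsf T(n,Q,\delta)$ be the least $T$ such that, for every $d$ and $\cX$, some randomized algorithm making at most $T$ queries succeeds on every instance with probability at least $1-\delta$. Define $\mathsf T_{\rm det}(n,Q)$ in the same way for deterministic algorithms. Throughout, $Q$ exceeds a large absolute constant, $0<\delta\le1/e$, logarithms are natural, and
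\[
k=\log(1/\delta),\qquad W=(nQk^2)^{1/3},\qquad H=\log\log\big(16+\min\{n,Q\}\big).
\]
Asymptotic notation hides absolute constants only.

We use the regret bound for online gradient descent \cite{Zinkevich}. If $\mathcal K$ is closed and convex and $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta h_t)$, then for every $u\in\mathcal K$,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^m\inner{h_t}{x_t-u}\le\frac{\norm{x_1-u}^2-\norm{x_{m+1}-u}^2}{2\eta}+\frac\eta2\sum_{t=1}^m\norm{h_t}^2 .
\end{equation}

A query $(i,x)$ yields a \emph{cut}, the affine minorant $u\mapsto f_i(x)+\inner g{u-x}$ of $f_i$. A \emph{bundle} is a finite collection of cuts with at least one for each $i$. Given a bundle, let $m_i$ be the maximum of the cuts of $f_i$, and let
\[
M(x)=\frac1n\sum_i m_i(x)+\frac\mu2\norm x^2 .
\]
The \emph{value} of the bundle is $D=\min_\cX M$, and its \emph{center} is the minimizer. Since $m_i\le f_i$, we have $D\le F^*:=\min_\cX F$. Algorithm~\ref{alg:round} enlarges a bundle using $3n$ queries.

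\begin{algorithm}[ht]
\caption{One round of the randomized cutting-plane method.}\label{alg:round}
\begin{algorithmic}[1]
\State Let $c_0$ be the center of the bundle. Add a cut of every $f_i$ at $c_0$.
\For{$t\gets1,\dots,n$}
\State Let $c_t$ be the center of the current bundle.
\State Draw $i_t$ uniformly from $[n]$ and add a cut of $f_{i_t}$ at $c_t$.
\EndFor
\State Set $w\gets\frac1n\sum_{t=1}^n c_t$ and evaluate $F(w)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Finding a center takes no queries, but it requires minimizing a convex piecewise quadratic function. Our claims for Algorithm~\ref{alg:round} concern queries only.
\end{remark}

\subsection{Probability tools}

Suppose that $y_t\in[0,B]$ has conditional mean $\bar y_t$, and let $S=\sum_t(\bar y_t-y_t)$. The total conditional variance of this martingale is at most $B\sum_t\bar y_t=BS+B\sum_ty_t$. This is a self-referential bound of the kind used in \cite{HLPR,HLR}. The resulting tail inequality is standard, and we include its short proof.

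\begin{lemma}\label{lem:self}
Let $y_1,\dots,y_m\in[0,B]$ be adapted to a filtration $(\cF_t)$, and let $\bar y_t=\E[y_t\mid\cF_{t-1}]$. For $0\le\nu\le1/B$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\nu\big(1-\tfrac{\nu B}2\big)\sum_t\bar y_t-\nu\sum_ty_t\Big)\le1 .
\end{equation}
Consequently, for all $A,u>0$,
\[
\Pr\Big[\sum_t\bar y_t\ge A\ \text{ and }\ \sum_ty_t\le A-u\Big]\le\exp\Big(-\frac{u^2}{2AB}\Big).
\]
\end{lemma}
\begin{proof}
For $y\in[0,B]$ we have $e^{-\nu y}\le1-\nu y+\nu^2By/2$. Hence $\E[e^{-\nu y_t}\mid\cF_{t-1}]\le\exp(-\nu(1-\nu B/2)\bar y_t)$, and iterating gives \eqref{eq:mgf}. If $u>A$, the event is empty. Otherwise take $\nu=u/(AB)$. On the event, the exponent in \eqref{eq:mgf} is at least $\nu u-\nu^2AB/2=u^2/(2AB)$. Apply Markov's inequality.
\end{proof}

We also need the vector form of Hoeffding's comparison between sampling with and without replacement \cite{Hoeffding}.

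\begin{lemma}\label{lem:hoeffding}
Let $m\le n$. Let $a\in\bR^n$ count the occurrences of each index in $m$ independent uniform draws from $[n]$, and let $U$ be a uniform $m$-subset of $[n]$. Then $\E\varphi(\mathbf 1_U)\le\E\varphi(a)$ for every convex $\varphi:\bR^n\to\bR$.
\end{lemma}
\begin{proof}
Given $a$, draw $U$ uniformly among the $m$-sets that contain the support of $a$. By symmetry, $U$ is uniform and $\E[a\mid U]=\mathbf 1_U$. Apply Jensen's inequality.
\end{proof}

\section{Main results}

All three theorems hold for both (SC) and (C). The first is the high-probability upper bound, proved in Section~\ref{sec:ub}.

\begin{theorem}\label{thm:ub}
For every $\delta\in(0,1/e]$,
\[
\mathsf T(n,Q,\delta)=O\big(\min\{Qk,\ Q+nH+W\}\big).
\]
\end{theorem}

The second is the corresponding lower bound. The construction is in Section~\ref{sec:lb}.

\begin{theorem}\label{thm:lb}
For every $\delta\in[e^{-n},1/e]$,
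\[
\mathsf T(n,Q,\delta)=\Omega\big(\min\{Qk,\ Q+n+W\}\big).
\]
\end{theorem}

To state these as a rate, suppose that $k\le n$ and $T\ge Cn\log\log(16+n)$ for a large constant $C$. Note that $W\ge n$ implies $Qk\ge W$. The two theorems then say that the best error achievable for (SC) with $T$ queries and probability $1-\delta$ is
\[
\Theta\left(\frac{G^2}{\mu}\Big(\frac1T+\frac{n\log^2(1/\delta)}{T^3}\Big)\right).
\]

The third result, proved in Section~\ref{sec:det}, concerns algorithms that use no randomness.

\begin{theorem}\label{thm:det}
$\mathsf T_{\rm det}(n,Q)=\Theta(Q+n\sqrt Q)$. The upper bound is attained by an algorithm that queries the components in cyclic order and does not use function values.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:ub} and~\ref{thm:lb} agree up to constants if $k=O(1)$, if $Qk=O(n)$, or if $Q+W=\Omega(nH)$. Elsewhere they differ by a factor of at most $O(H)$, and we do not know which is tight. For $Q\ge n^2$, our results give $\mathsf T=\Theta(Q)$ for every $\delta\le1/e$. For $Q<n^2$ and $\delta<e^{-n}$, they place $\mathsf T$ between $\Omega(Q+nQ^{1/3})$ and $O(Q+n\sqrt Q)$, and we leave its exact order open.
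\end{remark}

\section{Proof of high probability upper bound}\label{sec:ub}

We consider (SC) and rescale so that $G=\mu=1$ and $\epsilon=1/Q$. If $h$ is convex and $1$-Lipschitz, the minimizer $c$ of $h+\frac12\norm\cdot^2$ over $\cX$ satisfies $\norm c^2\le h(0)-h(c)\le\norm c$. So the minimizer $x^*$ of $F$ and the center of every bundle lie in the unit ball.

The proof uses two lemmas. The first says that a round of Algorithm~\ref{alg:round} either certifies its output or raises the value of the bundle. It is proved in the next subsection.

\begin{lemma}\label{lem:round}
Fix a bundle of value $D_0$ and numbers $\Gamma,b>0$. Run one round, and let $D_+$ be the new value. With probability at least $1-e^{-b}$, either $F(w)-D_+\le\Gamma$ or
\[
D_+-D_0\ \ge\ \rho(\Gamma,b):=\min\Big\{\frac\Gamma4,\ \frac{n\Gamma^2}{32},\ \frac{n^2\Gamma^2}{512\,b^2}\Big\}.
\]
\end{lemma}

The second provides a warm start. It is proved in Appendix~\ref{app:warm}.

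\begin{lemma}\label{lem:warm}
Suppose we are given a bundle of value $D_0$ and numbers $\Lambda,p>0$ with $F^*-D_0\le\Lambda\le\frac12$ and $1/n\le p^2\le\Lambda$. Using $2n$ queries, one can enlarge the bundle so that its value $D_+$ satisfies
\[
F^*-D_+\le40\,p^{1/2}\Lambda^{3/4}
\]
with probability at least $1-(n+1)e^{-pn}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Theorem~3.1 of \cite{HLR} shows that, for a $1$-strongly convex, $O(1)$-Lipschitz objective with gradient noise of norm $O(1)$, non-uniformly averaged SGD has error $O(k/T)$ with probability $1-\delta$. Apply it on the intersection of $\cX$ with the unit ball, with uniformly sampled components. This gives the bound $O(Qk)$. We now prove the bound $O(Q+nH+W)$.

\emph{Warm start.} Begin with the cuts of all $f_i$ at $0$. Then $M(x)\ge F(0)-\norm x+\frac12\norm x^2$, so $F^*-D\le\frac12$. Put
\[
p=\frac kn+\frac1{\sqrt n}+\frac1{\sqrt Q},\qquad\Lambda_*=40^4p^2 .
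\]
Start with $\Lambda=\frac12$. While $\Lambda>2\Lambda_*$, apply Lemma~\ref{lem:warm} and replace $\Lambda$ by
\[
40p^{1/2}\Lambda^{3/4}=\Lambda_*(\Lambda/\Lambda_*)^{3/4}.
\]
Each application multiplies $\log(\Lambda/\Lambda_*)$ by $3/4$. Since $p^{-2}\le\min\{n,Q\}$, there are $O(H)$ applications. If there is any, then $n>10^6$ and there are at most $n$ of them. The probability that one fails is then at most $n(n+1)e^{-k-\sqrt n}\le\delta/2$. Assume from now on that none fails, so that $F^*-D\le\min\{\frac12,2\Lambda_*\}$.

\emph{Halving the gap.} Let $J=\lceil\log_2Q\rceil$. Let $j_0$ be the largest integer $j\le J$ with $2^{1-j}\ge\min\{\frac12,2\Lambda_*\}$. For $j=j_0,\dots,J$, define
\[
\Gamma_j=2^{-j},\quad k_j=k+2+J-j,\quad
N_j=\Big\lceil9+2^{14}\,\frac{2^j}n+16\Big(\frac{2^jk_j^2}{n^2}\Big)^{1/3}\Big\rceil,\quad b_j=2+\frac{k_j}{N_j}.
\]
For each $j$ in turn, run a block of $2N_j$ rounds. At the end, return the point $w$ with the smallest $F(w)$.

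Since $b_j^2\le8+2k_j^2/N_j^2$, the definition of $N_j$ gives
\begin{equation}\label{eq:Nj}
\frac{2\Gamma_j}{\rho(\Gamma_j,b_j)}\le\max\Big\{8,\ \ 64\,\frac{2^j}n,\ \ 2^{13}\frac{2^j}{n^2}+2^{11}\frac{2^jk_j^2}{n^2N_j^2}\Big\}<N_j .
\end{equation}
Call a round of block $j$ \emph{bad} if the conclusion of Lemma~\ref{lem:round} fails for $(\Gamma_j,b_j)$. Given the past, a round is bad with probability at most $e^{-b_j}$. So block $j$ contains $N_j$ or more bad rounds with probability at most $4^{N_j}e^{-b_jN_j}\le e^{-k_j}$. These probabilities sum to less than $\delta/2$. Assume that every block $j$ has fewer than $N_j$ bad rounds.

Suppose that block $j$ starts with $F^*-D\le2\Gamma_j$, as block $j_0$ does. The value never decreases and never exceeds $F^*$. By \eqref{eq:Nj}, fewer than $N_j$ rounds of the block can raise it by $\rho(\Gamma_j,b_j)$. Hence some round ends with $F(w)-D_+\le\Gamma_j$. This implies both $F(w)-F^*\le\Gamma_j$ and $F^*-D_+\le\Gamma_j$, and the latter is the starting condition for the next block. By induction, the output has error at most $\Gamma_J\le\epsilon$.

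\emph{Counting queries.} If $j_0<J$, then $2^{-j_0}<2\Lambda_*$. If $j_0=J$, then $2^{j_0}\ge Q\ge p^{-2}$. In both cases $2^jp^2=\Omega(1)$ for all $j\ge j_0$. So at least one of $2^jk^2/n^2$, $2^j/n$ and $2^j/Q$ is $\Omega(1)$, and therefore
\[
N_j=O\Big(\frac{2^j}Q+\frac{2^j}n+\Big(\frac{2^jk_j^2}{n^2}\Big)^{1/3}\Big).
\]
Summing over $j\le J$ and using $k_j\le(3+J-j)k$ gives $\sum_jN_j=O(1+Q/n+W/n)$. Each round costs $3n$ queries and the warm start costs $O(nH)$, which completes the proof.
\end{proof}

\begin{remark}
Without the warm start, the same proof with $j_0=2$ gives $O(Q+n\log Q+W)$ queries. That algorithm only repeats Algorithm~\ref{alg:round}, whose steps do not depend on $G$, $\epsilon$ or $\delta$.
\end{remark}

\subsection{Bounding the progress of a round}

We first collect three deterministic facts.

\begin{claim}\label{clm:bundle}
Consider a bundle with center $c$ and value $D$.
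\begin{enumerate}
\item[(a)] There are affine $1$-Lipschitz functions $\ell_i\le m_i$ with $\ell_i(c)=m_i(c)$ whose average $\bar\ell$ satisfies
$\bar\ell(x)+\frac12\norm x^2\ge D+\frac12\norm{x-c}^2$ for all $x\in\cX$.
\item[(b)] If a larger bundle has center $c'$ and value $D'$, then $\frac12\norm{c'-c}^2\le D'-D$.
\item[(c)] Let $y=f_i(c)-m_i(c)$. For every $\gamma\in[0,1]$, adding a cut of $f_i$ at $c$ raises the value by at least $\gamma y/n-2\gamma^2/n^2$.
\end{enumerate}
\end{claim}
\begin{proof}
By optimality of $c$, there are $a_i\in\partial m_i(c)$ with $\inner{\frac1n\sum_ia_i+c}{x-c}\ge0$ on $\cX$. The functions $\ell_i(x)=m_i(c)+\inner{a_i}{x-c}$ satisfy (a). Part (b) follows from $D'\ge M(c')$ and (a).

For (c), let $\tau$ be the new cut. The new model of $f_i$ is at least $\ell_i+\gamma(\tau-\ell_i)$, and $(\tau-\ell_i)(x)\ge y-2\norm{x-c}$. By (a), the new model of $F$ at $x\in\cX$ is at least
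\[
D+\frac12\norm{x-c}^2+\frac\gamma n\big(y-2\norm{x-c}\big)\ \ge\ D+\frac{\gamma y}n-\frac{2\gamma^2}{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $t\in[n]$, let $m_{t,i}$ and $D_t$ be the models and the value of the bundle whose center is $c_t$. Define the residual
\[
y_t=f_{i_t}(c_t)-m_{t,i_t}(c_t).
\]
Its mean, given everything before $i_t$ is drawn, is $\bar y_t=F(c_t)-D_t$. Each function $f_i-m_{t,i}$ is non-negative and $2$-Lipschitz, and it vanishes at $c_0$ because of the first line of the algorithm. Hence
\begin{equation}\label{eq:range}
0\le y_t\le2\norm{c_t-c_0}.
\end{equation}

Write $\rho=\rho(\Gamma,b)$ and $r=n\Gamma/(16b)$. Let $\mathcal E$ be the event that $F(w)-D_+>\Gamma$ and $D_+-D_0<\rho$. Three things hold on $\mathcal E$.

First, the centers barely move. By Claim~\ref{clm:bundle}(b), $\norm{c_t-c_0}\le\sqrt{2\rho}\le r$ for all $t$.

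Second, the conditional means are large. By convexity of $F$ and $D_t\le D_+$,
\[
\sum_t\bar y_t\ge n\big(F(w)-D_+\big)>n\Gamma .
\]

Third, the observed residuals are small: $\sum_ty_t<n\Gamma/2$. Otherwise, summing Claim~\ref{clm:bundle}(c) with $\gamma=\min\{1,n\Gamma/8\}$ would give
\[
D_+-D_0\ge\frac{\gamma\Gamma}2-\frac{2\gamma^2}n\ge\frac{\gamma\Gamma}4\ge\rho .
\]

Now apply Lemma~\ref{lem:self} to $y_t\cdot\mathbf 1\{\norm{c_t-c_0}\le r\}$. By \eqref{eq:range}, these variables lie in $[0,2r]$. The indicators are predictable, and they all equal one on $\mathcal E$. With $A=n\Gamma$, $u=A/2$ and $B=2r$, we obtain $\Pr[\mathcal E]\le\exp(-n\Gamma/(16r))=e^{-b}$.
\end{proof}

\section{Proof of deterministic upper bound}\label{sec:det}

Algorithm~\ref{alg:cyclic} makes two changes to the cyclic subgradient method. The iterate is pulled towards the mean of the previous pass. In addition, each subgradient is shifted by a vector $\alpha_i$ that records where component $i$ tends to be queried, relative to the mean of a pass. The shifts lie in the closed convex set
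\[
\cA=\Big\{\alpha\in(\bR^d)^n:\ \sum_i\alpha_i=0,\ \ \sum_i\norm{\alpha_i}^2\le nG^2\Big\}.
\]
Their update preserves the zero sum, so the projection onto $\cA$ is a rescaling. The method stores $O(nd)$ numbers. Per query, it uses one projection onto $\cX$ and $O(d)$ amortized arithmetic operations.

\begin{algorithm}[ht]
\caption{Cyclic subgradient descent with learned shifts, for $N$ passes with step size $\eta$.}\label{alg:cyclic}
\begin{algorithmic}[1]
\State $\lambda\gets1/(\eta n)$,\quad $x_{1,1}\gets x_0$,\quad $z_1\gets x_0$,\quad $\alpha_1\gets0\in\cA$
\For{$s\gets1,\dots,N$}
\For{$i\gets1,\dots,n$}
\State $h_{s,i}\gets g_{s,i}-\alpha_{s,i}+\lambda(x_{s,i}-z_s)$, where $g_{s,i}\in\partial f_i(x_{s,i})$
\State $x_{s,i+1}\gets\Pi_\cX(x_{s,i}-\eta h_{s,i})$
\EndFor
\State $z_{s+1}\gets\frac1n\sum_{i=1}^nx_{s,i}$,\quad $\Delta_s\gets(x_{s,i}-z_{s+1})_{i\in[n]}$
\State $\alpha_{s+1}\gets\Pi_\cA(\alpha_s-\lambda\Delta_s)$,\quad $x_{s+1,1}\gets x_{s,n+1}$
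\EndFor
\State \textbf{return} $\bar x=\frac1N\sum_{s=1}^Nz_{s+1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cyclic}
Let the $f_i$ be convex, with all subgradients at points of $\cX$ of norm at most $G$. Let $x_0,u\in\cX$ satisfy $\norm{x_0-u}\le R$. With $T=nN$ and $\eta=R/\big(G\sqrt{4T+n^2/2}\big)$, Algorithm~\ref{alg:cyclic} satisfies
\[
f(\bar x)-f(u)\le\frac{4GR}{\sqrt T}+\frac{\sqrt2\,GRn}T .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For (C), Lemma~\ref{lem:cyclic} gives the upper bound directly. For (SC), rescale so that $G=\mu=1$ and intersect $\cX$ with the unit ball, which contains $x^*$. On this set the functions $f_i+\frac12\norm\cdot^2$ have subgradients of norm at most $2$. We use the usual restart scheme, beginning with $F(0)-F^*\le\frac12$. A point with error at most $2^{-j}$ is within distance $2^{(1-j)/2}$ of $x^*$. From such a point, Lemma~\ref{lem:cyclic} reaches error $2^{-j-1}$ in $O(2^j+n2^{j/2})$ queries. Summing over $j\le\log_2Q$ gives $O(Q+n\sqrt Q)$.

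The lower bound $\Omega(Q)$ is Claim~\ref{clm:Q} below. The lower bound $\Omega(n\sqrt Q)$ is \cite[Theorem~1]{WS}. That theorem states that, for $n\ge2$ and $\epsilon<GR/12$, every deterministic algorithm needs $\Omega(nGR/\epsilon)$ queries for some convex $G$-Lipschitz components on a ball of radius $R$, even with a proximal oracle.
\end{proof}

\subsection{Bounding the cost of the cyclic order}

Let $V_s=\sum_i\norm{x_{s,i}-z_{s+1}}^2=\norm{\Delta_s}^2$. The sum of the $V_s$ plays the role of the total conditional variance. The next claim shows that it enters the regret of the iterates with a negative sign.

\begin{claim}\label{clm:spring}
Let $\Phi_s=\frac1{2\eta}\big(\norm{x_{s,1}-u}^2+\norm{z_s-u}^2\big)$. For every pass $s$,
\[
\sum_i\inner{g_{s,i}-\alpha_{s,i}}{x_{s,i}-u}\le\Phi_s-\Phi_{s+1}+4\eta nG^2-\frac\lambda2V_s .
\]
\end{claim}
\begin{proof}
Since $z_{s+1}$ is the mean of the $x_{s,i}$ and $\lambda n=1/\eta$,
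\begin{align}
\lambda\sum_i\inner{x_{s,i}-z_s}{x_{s,i}-u}
&=\lambda V_s+\frac1\eta\inner{z_{s+1}-z_s}{z_{s+1}-u}\nonumber\\
&=\lambda V_s+\frac{\norm{z_{s+1}-z_s}^2+\norm{z_{s+1}-u}^2-\norm{z_s-u}^2}{2\eta}.\label{eq:spring}
\end{align}
Next, $\sum_i\norm{g_{s,i}-\alpha_{s,i}}^2\le4nG^2$ and $\eta\lambda^2=\lambda/n\le\lambda/2$. Therefore
\[
\frac\eta2\sum_i\norm{h_{s,i}}^2\le4\eta nG^2+\frac\lambda2\sum_i\norm{x_{s,i}-z_s}^2
=4\eta nG^2+\frac\lambda2V_s+\frac{\norm{z_{s+1}-z_s}^2}{2\eta}.
\]
Insert this into \eqref{eq:ogd} for the $n$ steps of pass $s$, and subtract \eqref{eq:spring}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cyclic}]
Choose $a_i\in\partial f_i(\bar x)$ and put $\beta_i=a_i-\frac1n\sum_ja_j$. Then $\beta\in\cA$. We have $\sum_s(x_{s,i}-\bar x)=\sum_s\Delta_{s,i}$ for each $i$, and $\sum_i\Delta_{s,i}=0$ for each $s$. So the subgradient inequality at $\bar x$ gives
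\[
\sum_{s,i}f_i(x_{s,i})\ge Tf(\bar x)+\sum_{s,i}\inner{a_i}{x_{s,i}-\bar x}=Tf(\bar x)+\sum_s\inner\beta{\Delta_s}.
\]
The subgradient inequality at $x_{s,i}$, together with $\sum_i\alpha_{s,i}=0$, gives
\[
\sum_{s,i}f_i(x_{s,i})\le Tf(u)+\sum_{s,i}\inner{g_{s,i}-\alpha_{s,i}}{x_{s,i}-u}+\sum_s\inner{\alpha_s}{\Delta_s}.
\]
Combine these with Claim~\ref{clm:spring} and $\Phi_1\le R^2/\eta$ to get
\[
T\big(f(\bar x)-f(u)\big)\le\frac{R^2}\eta+4\eta TG^2-\frac\lambda2\sum_sV_s+\underbrace{\sum_s\inner{\Delta_s}{\alpha_s-\beta}}_{=:Z}.
\]
The shifts perform online gradient descent on $\cA$ with step size $\lambda$. By \eqref{eq:ogd},
\[
Z\le\frac{nG^2}{2\lambda}+\frac\lambda2\sum_sV_s .
\]
The two variation terms cancel. Since $1/\lambda=\eta n$, what remains is
\[
T\big(f(\bar x)-f(u)\big)\le\frac{R^2}\eta+\eta G^2\Big(4T+\frac{n^2}2\Big)=2GR\sqrt{4T+n^2/2}\le4GR\sqrt T+\sqrt2\,GRn.\qedhere
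\]
\end{proof}

\section{Description of high probability lower bound}\label{sec:lb}

\paragraph{Setup of the lower bound.}
We consider (C) with $G=1$, with $\cX$ the unit ball, and with $\epsilon=Q^{-1/2}$. Each term of \eqref{eq:rate} has its own hard instance. The first two are classical.

\begin{claim}\label{clm:Q}
$\mathsf T(n,Q,\delta)=\Omega(Q)$.
\end{claim}

\begin{claim}\label{clm:coin}
If $k\ge4$ and $n\ge2Q$, then $\mathsf T(n,Q,\delta)\ge\min\{Qk,n\}/100$.
\end{claim}

\begin{claim}\label{clm:chain}
If $k\le n$ and $W\ge Q+13n$, then $\mathsf T(n,Q,\delta)\ge W/130$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
If $W\ge Q+13n$, then $Q+n+W\le2W$ and Claim~\ref{clm:chain} applies. Otherwise the quantity in \eqref{eq:rate} is at most $2Q+14\min\{Qk,n\}$. If $k<4$ or $n<2Q$, this is $O(Q)$ and Claim~\ref{clm:Q} suffices. In the remaining case, combine Claims~\ref{clm:Q} and~\ref{clm:coin}.
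\end{proof}

\paragraph{Definition of the hard instance.}
For Claim~\ref{clm:chain}, set
\[
N=\Big\lfloor\frac W{13n}\Big\rfloor,\qquad s=\Big\lfloor\frac k{4N}\Big\rfloor,\qquad p=\frac sn,\qquad\beta=\frac\epsilon{N+1}.
\]
Draw a uniformly random orthonormal sequence $v_0,\dots,v_N$ in $\bR^d$, where $d$ is large. Independently, draw uniformly random disjoint sets $S_1,\dots,S_N\subseteq[n]$ of size $s$. Define
\begin{equation}\label{eq:hard}
f_i(x)=-\frac p2\inner{v_0}x+\frac12\sum_{j=1}^N\mathbf 1\{i\in S_j\}\,\big(\inner{v_{j-1}-v_j}x-\beta\big)_+ .
\end{equation}
We call the $j$th hinge \emph{link} $j$. The oracle uses the subgradient $0$ for a hinge whose argument is at most $0$.

To make progress, an algorithm must discover the links in order, and it can find link $j$ only by querying an index in $S_j$. With probability $e^{-O(sN)}$, every one of these $N$ searches takes about $n/4$ queries or more. Appendix~\ref{app:lb} gives the proofs of all three claims.

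\appendix

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Let $c_0$ be the center of the given bundle. Put
\[
r=\sqrt{2\Lambda}\le1,\qquad b=pn,\qquad\cB=\{x\in\cX:\norm{x-c_0}\le r\}.
\]
By Claim~\ref{clm:bundle}(b), the center of every larger bundle lies in $\cB$.

First add a cut of every $f_i$ at $c_0$. Let $c$, $D_1$ and $m_i$ be the resulting center, value and models, and let $\ell_i$ be given by Claim~\ref{clm:bundle}(a). Define
\[
\phi_i(x)=\big(f_i(x)-\ell_i(x)\big)+\Big(\bar\ell(x)+\frac12\norm x^2-D_1\Big),\qquad\theta=F^*-D_1\le\Lambda .
\]
We may assume $\theta>0$. These convex functions have three properties on $\cB$.
\begin{itemize}
\item They are non-negative, and their average is $F-D_1\ge\theta$.
\item Their subgradients have norm at most $5$, because $\norm x\le2$ on $\cB$.
\item They are at most $12r$, because $\phi_i(c)=f_i(c)-m_i(c)\le2r$ and $\cB$ has diameter at most $2r$.
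\end{itemize}
By \eqref{eq:ogd}, online gradient descent on any $m$ of them over $\cB$, started at $c_0$ with step size $r/(5\sqrt m)$, has linearized regret at most $5r\sqrt m$.

Now draw a uniformly random permutation $i_1,\dots,i_n$ of $[n]$. Run this online gradient descent on $\phi_{i_1},\dots,\phi_{i_n}$, and call the iterates $x_1,\dots,x_n$. Step $t$ queries $f_{i_t}$ at $x_t$, and we add the resulting cut $\tau_t$ to the bundle. This completes the procedure, which has made $2n$ queries.

To analyze it, we need to know that the components not yet visited always have a large minimum. Let $U_m$ be the set of the last $m$ indices of the permutation, and let $Z_m=\min_{x\in\cB}\sum_{i\in U_m}\phi_i(x)$.

\begin{claim}\label{clm:subset}
For each $m\in[n]$, with probability at least $1-e^{-b}$,
\[
Z_m\ge m\theta-\sqrt m\,\big(5r+\sqrt{24r\Lambda b}\big).
\]
\end{claim}
\begin{proof}
Define $\tilde Z_m$ like $Z_m$, but with $m$ independent uniform indices. For the analysis only, run online gradient descent on these $m$ functions, and let $\tilde y_1,\dots,\tilde y_m$ be its losses. They lie in $[0,12r]$ and have conditional means at least $\theta$. The regret bound gives $\tilde Z_m\ge\sum_t\tilde y_t-5r\sqrt m$.

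Fix $0\le\nu\le1/(12r)$. The map $a\mapsto\exp\big(-\nu\min_{x\in\cB}\sum_ia_i\phi_i(x)\big)$ is convex. By Lemma~\ref{lem:hoeffding} and \eqref{eq:mgf},
\[
\E e^{-\nu Z_m}\le\E e^{-\nu\tilde Z_m}\le\exp\big(5\nu r\sqrt m-\nu m\theta+6\nu^2rm\theta\big).
\]
Let $u=\sqrt{24rm\Lambda b}$. If $u>m\theta$, the claim holds because $Z_m\ge0$. Otherwise take $\nu=u/(12rm\theta)$. Markov's inequality gives
\[
\Pr\big[Z_m\le m\theta-5r\sqrt m-u\big]\le\exp\Big(-\frac{u^2}{24rm\theta}\Big)\le e^{-b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $y_t=\phi_{i_t}(x_t)$, and let $\bar y_t$ be its mean given $i_1,\dots,i_{t-1}$. Under this conditioning, $x_t$ is fixed and $i_t$ is uniform on $U_m$, where $m=n-t+1$. Hence $\bar y_t\ge Z_m/m$. Apply Claim~\ref{clm:subset} for every $m$ and use $\sum_{m\le n}m^{-1/2}\le2\sqrt n$. With probability at least $1-ne^{-b}$,
\[
\sum_t\bar y_t\ge A:=n\theta-2\sqrt n\,\big(5r+\sqrt{24r\Lambda b}\big).
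\]
If $A>0$, use Lemma~\ref{lem:self} with $B=12r$ and $A\le n\Lambda$. It shows that, outside a further event of probability $e^{-b}$,
\[
\sum_ty_t\ge A-\sqrt{24rn\Lambda b}.
\]
If $A\le0$, this inequality holds trivially.

It remains to relate $\sum_ty_t$ to the new value. The linearization of $\phi_{i_t}$ at $x_t$ is everywhere at most $\tau_t-\ell_{i_t}+\bar\ell+\frac12\norm\cdot^2-D_1$. Each index occurs exactly once, so the average of these upper bounds is $\frac1n\sum_t\tau_t+\frac12\norm\cdot^2-D_1$. At the new center, which lies in $\cB$, this is at most $D_+-D_1$. The regret bound therefore gives
\[
D_+-D_1\ge\frac1n\sum_ty_t-\frac{5r}{\sqrt n}.
\]
Altogether, with probability at least $1-(n+1)e^{-b}$,
\[
F^*-D_+\le\frac{15r}{\sqrt n}+3\sqrt{24r\Lambda p}\le15\big(2^{1/2}+2^{1/4}\big)p^{1/2}\Lambda^{3/4}\le40\,p^{1/2}\Lambda^{3/4}.
\]
The middle inequality uses $r=\sqrt{2\Lambda}$ and $n^{-1/2}\le p\le p^{1/2}\Lambda^{1/4}$.
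\end{proof}

\section{Proof of high probability lower bound}\label{app:lb}

In each proof we fix an algorithm that makes $T$ queries and outputs $\hat x$. We show that it fails with probability greater than $\delta$ on a random instance. By averaging, it does so on some fixed instance.

\begin{proof}[Proof of Claim~\ref{clm:Q}]
The bound is due to \cite{NY}, and we follow the argument of \cite{GKNS}. Let $d=\lfloor Q/4\rfloor$ and draw $\sigma\in\{\pm1\}^d$ uniformly. Let every $f_i$ equal $f(x)=\max_j\sigma_jx_j$. Then $\min_\cX f\le-d^{-1/2}\le-2\epsilon$, so success requires $f(\hat x)<0$.

To answer a query at $x$, the oracle inspects the signs in order of decreasing $|x_j|$ and stops at the first $j$ with $\sigma_jx_j\ge0$. This $j$ attains the maximum, and the oracle returns $\sigma_jx_j$ and $\sigma_je_j$. If there is no such $j$, it has inspected every sign, and it uses the first maximizer. In both cases the answer depends only on inspected signs.

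Each newly inspected sign ends the scan with conditional probability at least $\frac12$. So a scan inspects at most two new signs in expectation. Run one more scan at $\hat x$. If $f(\hat x)<0$, then all $d$ signs have been inspected, which has probability at most $2(T+1)/d$. For $T\le d/4-1$, the algorithm therefore fails with probability at least $\frac12>\delta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:coin}]
Let $d=1$ and $\gamma=4\epsilon\le\frac12$. Draw a uniform sign $\sigma$, and then independent $\xi_1,\dots,\xi_n\in\{\pm1\}$ with mean $\sigma\gamma$. Put $f_i(x)=\xi_ix$ and $\bar\xi=\frac1n\sum_i\xi_i$. The algorithm fails if $\sigma\bar\xi\ge2\epsilon$ and $\sigma\hat x\ge0$.

The algorithm sees at most $T$ of the $\xi_i$. So the Kullback--Leibler divergence between the laws of its transcript under $\sigma=1$ and $\sigma=-1$ is at most
\[
T\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2T=\frac{48T}Q .
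\]
The Bretagnolle--Huber inequality \cite[Chapter~2]{Tsybakov} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. It gives $\Pr[\sigma\hat x\ge0]\ge\frac14e^{-48T/Q}$. Hoeffding's inequality gives $\Pr[\sigma\bar\xi<2\epsilon]\le e^{-2n/Q}$.

Suppose that $T\le\min\{Qk,n\}/100$, so that $48T/Q\le\frac12\min\{k,n/Q\}$. Since $n\ge2Q$ and $k\ge4$, the failure probability is at least
\[
\tfrac14e^{-48T/Q}-e^{-2n/Q}\ge\big(\tfrac14-e^{-3}\big)e^{-48T/Q}\ge\tfrac15e^{-k/2}>e^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:chain}]
\emph{The parameters.} From $W\ge Q$ we get $Q\le k\sqrt n$, and hence $W\le k\sqrt n$. Together with $W\ge13n$ and $k\le n$, this gives $n\ge169$ and $1\le N\le k/4$. Consequently
\[
s\ge\frac k{8N},\qquad sN\le\frac k4\le\frac n4 .
\]
So the sets $S_j$ exist. Each $f_i$ in \eqref{eq:hard} contains at most one link, and its Lipschitz constant is at most $\frac18+\frac1{\sqrt2}<1$. Put $q=\lfloor n/4\rfloor$. Then $Nq\ge\frac W{26n}\cdot\frac n5=W/130$, so it suffices to consider algorithms that make exactly $Nq$ queries.

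\emph{A good output must correlate with $v_N$.} The average of the components is
\[
f(x)=\frac p2\Big(\sum_{j=1}^N\big(\inner{v_{j-1}-v_j}x-\beta\big)_+-\inner{v_0}x\Big)\ge-\frac p2\big(\inner{v_N}x+N\beta\big).
\]
Thus $f(x)>-\epsilon$ whenever $|\inner{v_N}x|\le\beta/2$. At the unit vector $u=(N+1)^{-1/2}\sum_{j=0}^Nv_j$, every link vanishes, and
\[
f(u)=-\frac p{2\sqrt{N+1}}\le-\frac k{8\sqrt8\,nN^{3/2}}\le-2\epsilon .
\]
The last step uses $N^3\le Qk^2/(13^3n^2)$ and $13^3>2048$. So the algorithm fails if $|\inner{v_N}{\hat x}|\le\beta/2$.

\emph{A simulated run.} Divide the queries into $N$ consecutive phases of length $q$. Consider a simulated oracle that answers in phase $j$ as if links $j,\dots,N$ were deleted from \eqref{eq:hard}. In the simulated run, the queries of phase $j$ are determined by the algorithm's coins, by $S_1,\dots,S_{j-1}$ and by $v_0,\dots,v_{j-1}$. The output is determined by the same data as phase $N$. Define two events for this run.
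\begin{itemize}
\item $\mathcal E_1$: for every $j$, no index queried in phase $j$ lies in $S_j$.
\item $\mathcal E_2$: for every $j$, each point $x$ queried in phase $j$ has $|\inner{v_l}x|\le\beta/2$ for all $l\ge j$, and also $|\inner{v_N}{\hat x}|\le\beta/2$.
\end{itemize}
Suppose that both hold. A component queried in phase $j$ does not contain link $j$, and any later link that it contains has a non-positive argument. So every simulated answer equals the true answer. By induction on the queries, the true run coincides with the simulated run, and its output fails.

\emph{The probabilities.} Condition on the coins, on all the $v_l$ and on $S_1,\dots,S_{j-1}$. This fixes the at most $n/4$ indices queried in phase $j$. Draw the elements of $S_j$ one at a time. Each is uniform among at least $3n/4$ unused indices, so it avoids the queried ones with probability at least $2/3$. Hence
\[
\Pr[\mathcal E_1]\ge(2/3)^{sN}\ge(2/3)^{k/4}>e^{-k}.
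\]
Next, condition on the coins, on all the sets and on $v_0,\dots,v_{j-1}$. Each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j$. So each inner product in $\mathcal E_2$ has second moment at most $1/(d-N)$. By Markov's inequality and a union bound,
\[
\Pr[\mathcal E_2^c]\le\frac{4N(Nq+1)}{\beta^2(d-N)} .
\]
This tends to zero as $d\to\infty$, uniformly over algorithms. For large $d$, the algorithm therefore fails with probability at least $\Pr[\mathcal E_1]-\Pr[\mathcal E_2^c]>\delta$.
\end{proof}

\end{document}
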